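# Performative Control of Unstable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the performative control model of Cai, Han and Cao, the deployed policy changes the law of the state transition matrices. For unstable dynamics, their condition for a unique performatively stable control (PSC) solution forces the early sensitivities to be exponentially small in the horizon $T$. We show that instability alone does not require this. If the system is mean-square unstable and its multiplicative noise is diffuse, then retraining is a contraction once every sensitivity is below a constant independent of $T$. This holds for all smooth strongly convex costs. For noise that mixes all directions but may be discrete, the threshold is still constant for quadratic costs, and its worst-case order for convex costs is exactly $1/T$. For an arbitrary bounded nominal noise law, we determine the exponential rate of the threshold under mild rank conditions. It is the gap between the fastest mode of the system and the slowest response to a control input. Finally, we learn the PSC solution of an unstable system to accuracy $\delta$ from $O(T\delta^{-2}\log(1/\delta))$ rollouts, in polynomial time.

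## 1 Introduction

A controller is usually designed for a fixed model of the plant. In markets and in traffic, however, the plant contains agents who react to the controller, so deploying a policy changes the model for which it was designed. Cai, Han and Cao [1] formalized this as *performative control*. At time $t$, the transition matrix of a linear system is drawn from a law that depends on the policy with sensitivity $\varepsilon_t$. A PSC solution is a policy that is optimal for the dynamics it induces.

Unlike performative prediction [2], this model lets a disturbance propagate through time, and [1] finds that stability matters greatly. For stable dynamics, a small value of $\sum_t\varepsilon_t$ gives a unique PSC solution. For unstable dynamics, their sufficient condition can hold only if $\varepsilon_t=O(T\zeta^{-(T-t)})$ for some $\zeta>1$. They interpret this backward decay as a requirement imposed by instability.

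If that interpretation were right, retraining would be unreliable over long horizons whenever the variance of the state grows, as it does for compounding wealth. But it rests on a sufficient condition only. This leaves the central question open: *how much performativity can an unstable system tolerate?*

We answer this question in the model of [1]. Our contributions are as follows.

- **A horizon-free threshold.** For unstable systems with diffuse noise and general convex costs, the influence of $\varepsilon_t$ on retraining is at most a constant times $\theta^t+1/\sqrt{(t+1)(T-t)}$, where $\theta<1$. These weights have bounded sum. Hence the sensitivities need not decay, and need not even be summable.
- **The worst case for discrete noise.** If the noise only mixes directions, the threshold remains constant for quadratic costs. For convex costs it has order $1/T$, with a matching counterexample.
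- **The source of exponential fragility.** For an arbitrary nominal noise law, the worst-case threshold is $(\rho_-/\rho_+)^T$ up to polynomial factors. Here $\rho_+$ is the fastest mean-square growth rate and $\rho_-$ is the slowest growth rate of a response to a control input, both truncated below at one.
- **Efficient learning.** Recombining rollouts across time gives a sample complexity linear in $T$, although the cost is exponential in $T$.

The table summarizes the thresholds for unstable systems. The noise classes are defined in Section 3.

| Noise | Costs | Tolerated $\max_t\varepsilon_t$ | Source |
|---|---|---|---|
| any | convex | $e^{-\Omega(T)}$ | [1] |
| diffuse | convex | constant | Theorem 1(a) |
| exciting | quadratic | constant | Theorem 1(b) |
| exciting | convex | order $1/T$, sharp | Theorem 2 |
| any nominal law | convex | $T^{\pm O(1)}(\rho_-/\rho_+)^T$, sharp rate | Theorem 3 |

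### 1.1 Related Work

**Performative Prediction.** Perdomo et al. [2] proved that retraining contracts when sensitivity times smoothness is smaller than curvature. Just beyond that condition, computing a stable point is hard in general [3]. Stable *mixtures* can be obtained without a contraction condition [4, 5], and related questions have been studied in reinforcement learning [6]. Those results do not give uniqueness of a deterministic stable policy or convergence of retraining to it.

**Performative Control.** The closest work is [1], which builds on the disturbance-action policies of [7]. Zhang, Ratliff and Dong [8] study robust open-loop control with decision-dependent additive noise. Their condition involves $(\sum_t\varepsilon_t^2)^{1/2}$ and the smoothness of the whole trajectory cost. To our knowledge, no earlier result gives a subexponential threshold for the unstable case of [1], or a matching lower bound.

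**Multiplicative Noise and Random Matrix Products.** Large multiplicative noise can make mean-square stabilization impossible [9]. See [10] for the optimal growth rate in the non-performative problem. Our proofs use three classical ideas: Birkhoff's contraction of positive maps [11], exponential tilting of random matrix products [12, 13], and the splitting of a minorized transition law [14]. Our algorithm uses product-form estimators [15]. The failure of naive Monte Carlo for moments of matrix products, and its repair by weighted sampling, are discussed in [16].

## 2 Motivations

**A Large Change of Gradient Need Not Move the Minimizer.** Consider a scalar system with closed-loop multipliers $F_t$ and quadratic cost. The state at time 2 contributes $\mathbb E[x_2^2]\prod_{t\ge2}\mathbb E[F_t^2]$ to the terminal cost. Changing the law of one $F_t$, $t\ge2$, changes the gradient of this term by an exponentially large amount. Yet it only multiplies the term by a positive constant, which does not change its minimizer. We therefore compare gradients *up to a positive factor*.

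**What Can Break the Cancellation.** In higher dimension, a perturbation changes the direction of the state. With a nonquadratic cost, it also changes the scale at which the cost is evaluated. Noise that mixes directions removes the first effect exponentially fast. The second effect is more delicate, because $T$ perturbations of size $\varepsilon$ can change the scale by a factor $e^{\varepsilon T}$.

We show that $n$ steps of diffuse noise make a cost locally quadratic up to relative error $n^{-1/2}$. A perturbation at time $t$ is averaged twice, by the steps after it and by the steps before it. The two gains multiply, and their product is just summable.

## 3 Problem Setup

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The state $x_t\in\mathbb R^d$ and the control $u_t$ satisfy
$$
x_{t+1}=(A+\Delta_t)x_t+Bu_t+w_t,\qquad u_t=-Kx_t+MW_t .
$$
Here $W_t$ stacks $w_{t-1},\dots,w_{t-H}$, with $w_i=0$ for $i<0$ and $1\le H<T$. The gain $K$ is fixed. The policy $M=[M^{(1)},\dots,M^{(H)}]$ lies in a compact convex set $\mathbb M$. Put
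$$
\widetilde A=A-BK,\qquad F_t=\widetilde A+\Delta_t,\qquad \Pi_{r,s}=F_{s-1}\cdots F_r,\qquad p_{r,s}=\mathbb E\|\Pi_{r,s}\|^2,
$$
with $\Pi_{r,r}=I$. Deploying $M$ gives $F_t$ the law $\mathcal D_t(M)$. We call $(\mathcal D_t)$ the *response*.

**A1 (Disturbances).** The variables $x_0,w_t,F_t$ are mutually independent, and $x_0,w_t$ are bounded. The $w_t$ are identically distributed, with mean zero and covariance $\Sigma\succ0$.

**A2 (Transition Matrices).** Under every policy, $\mathbb E\Delta_t=0$ and $\|F_t\|\le L$, where $L\ge1$.

**A3 (Sensitivity).** In the Wasserstein-1 distance, $\mathcal W^1(\mathcal D_t(M),\mathcal D_t(M'))\le\varepsilon_t\|M-M'\|$.

**A4 (Costs).** Each cost $c_t(x,u)$ is $\mu$-strongly convex, has a $\varsigma$-Lipschitz gradient, and satisfies $\nabla c_t(0,0)=0$.

These are the assumptions of [1], with smoothness stated jointly in $(x,u)$, as it is used there. We do not need $K$ to be stabilizing.

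**Performative Stability.** For a sequence $\nu=(\nu_t)$ of laws of the $F_t$, define
$$
C_T(M;\nu)=\mathbb E\sum_{t=0}^Tc_t(x_t,u_t),\qquad \Psi(\nu)=\arg\min_{M\in\mathbb M}C_T(M;\nu).
$$
The minimizer is unique (Appendix A). The retraining map is $\Phi(M)=\Psi((\mathcal D_t(M))_t)$, and a PSC solution is a fixed point $M^{PS}$ of $\Phi$. If $\operatorname{Lip}\Phi<1$, this point is unique and retraining converges to it linearly.

**Classes of Policy-dependent Dynamics.** Call $\nu$ *admissible* if $\nu_t=\mathcal D_t(M_t)$ for some $M_0,\dots,M_{T-1}\in\mathbb M$.

**Definition 1.** Each property below is required for all admissible sequences and all time indices within the horizon, with fixed constants $\alpha>0$, $\rho>1$ and an integer $\ell\ge1$.

- The dynamics are *mean-square unstable* if $p_{r,s}\ge\alpha\rho^{s-r}$.
- They are *exciting* if $\mathbb E[\Delta_t^\top\Delta_t]\succeq\alpha I$ and $\mathbb E(y^\top\Pi_{t,t+\ell}x)^2\ge\alpha$ for all unit vectors $x,y$.
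- They are *diffuse* if two conditions hold. First, $\nu_t$ dominates $\alpha$ times Lebesgue measure on some ball of radius $\alpha$ in $\mathbb R^{d\times d}$. Second, for every unit vector $x$, the law of $\Pi_{t,t+\ell}x$ dominates $\alpha$ times Lebesgue measure on a ball of radius $\alpha$ in $\mathbb R^d$ that does not depend on $x$.

Diffuse dynamics are exciting, with a smaller $\alpha$. Diffuseness concerns only a component of the noise. For example, it holds with $\ell=1$ if all the laws dominate a fixed multiple of Lebesgue measure on a shell $\{R_1\le\|F\|\le R_2\}$ with $R_1<R_2$.

Throughout, constants may depend on the dimensions, on $A,B,K,H$, on $\sup_{M\in\mathbb M}\|M\|$, and on the constants in the assumptions. **They never depend on $T$ or on the $\varepsilon_t$.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants.

**Learning Scheme.** As in [1], a rollout reveals $x_0$ and all $F_t,w_t$. Given $N$ rollouts, a *splice* takes $(x_0,w_0,\dots,w_{T-1})$ from one rollout and each $F_t$ from a separately chosen rollout. Its weight is
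$$
Y=\sum_{0\le r\le s\le T}(1+r)^2\|\Pi_{r,s}\|^2 .
$$

> **Algorithm 1 (Repeated Spliced Gradient Descent).** Input: $M_0\in\mathbb M$, $N$, and $\mu_0>0$. For $n=0,1,\dots$:
>
> 1. Deploy $M_n$ and record $N$ independent rollouts.
> 2. Starting from $M_n$, take $N$ projected stochastic gradient steps, the $j$-th of size $1/(\mu_0j)$. In each step, draw a splice with probability proportional to $Y$, and use the gradient of its total cost divided by $Y$.
> 3. Let $M_{n+1}$ be the last iterate.

## 4 Main Results

**Existence of $M^{PS}$.** Existence needs no smallness condition. It follows from the fixed-point argument of [2].

**Proposition 1.** *Under A1–A4, a PSC solution exists.*

The substantive questions are uniqueness and convergence.

**Uniqueness for Unstable Systems.** The following is our main result.

**Theorem 1.** *Let A1–A4 hold, let $B$ have full column rank, and let the dynamics be mean-square unstable. There are constants $\Gamma$ and $\theta\in(0,1)$ with the following properties.*

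*(a) If the dynamics are diffuse, then*
$$
\operatorname{Lip}\Phi\le\Gamma\sum_{t=0}^{T-1}\varepsilon_t\left(\theta^t+\frac1{\sqrt{(t+1)(T-t)}}\right).
$$

*(b) If the dynamics are exciting and the costs are quadratic, then*
$$
\operatorname{Lip}\Phi\le\Gamma\sum_{t=0}^{T-1}\varepsilon_t\theta^t .
$$

*In both cases there is $\varepsilon_*>0$, independent of $T$, such that $\max_t\varepsilon_t\le\varepsilon_*$ implies $\operatorname{Lip}\Phi\le1/2$.*

The last statement holds because the weights sum to at most $(1-\theta)^{-1}+\pi$. Early steps carry the largest weights, in line with the qualitative advice of [1], but no weight grows with $T$.

The proof also shows that the controller of an unstable system hardly depends on the cost it was designed for.

**Proposition 2.** *In the setting of Theorem 1(a), let $\Phi$ and $\widetilde\Phi$ correspond to any two cost sequences satisfying A4. Then $\sup_M\|\Phi(M)-\widetilde\Phi(M)\|\lesssim T^{-1/2}$. If $\max_t\varepsilon_t\le\varepsilon_*$, the two PSC solutions are within $O(T^{-1/2})$ of each other.*

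**Impacts of the Noise.** Diffuseness cannot be weakened to excitation in Theorem 1(a).

**Theorem 2.** *(a) Let A1–A4 hold, let $B$ have full column rank, and let the dynamics be exciting. Whether or not they are stable, $\operatorname{Lip}\Phi\lesssim\sum_t\varepsilon_t$.*

*(b) For every $T\ge3$ there is a scalar, exciting, mean-square unstable system satisfying A1–A4, with constants independent of $T$ and $\max_t\varepsilon_t=O(1/T)$, that has two distinct PSC solutions. There is another such system on which retraining has a cycle of length two.*

**When Exponentially Small Sensitivities Are Needed.** We now drop excitation. Fix a nominal law $\nu_\circ$ with mean $\widetilde A$ and bounded support. A response is *anchored* if some $M_\circ\in\mathbb M$ satisfies $\mathcal D_t(M_\circ)=\nu_\circ$ for all $t$. With the $F_t$ independent of law $\nu_\circ$, define for an input sequence $v=(v_1,\dots,v_H)$
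$$
\rho(v)=\limsup_{n\to\infty}\Big(\mathbb E\Big|\sum_{i=1}^H\Pi_{i+1,n}Bv_i\Big|^2\Big)^{1/n},
$$
and set
$$
\rho_-=\max\Big\{1,\min_{v\ne0}\rho(v)\Big\},\qquad \rho_+=\max\Big\{1,\lim_{n\to\infty}p_{0,n}^{1/n}\Big\}.
$$
In the next theorem, constants may also depend on $\nu_\circ$.

**Theorem 3.** *(a) Under A1–A4, there is a constant $\Gamma$ such that every anchored response with*
$$
\max_t\varepsilon_t\le T^{-\Gamma}(\rho_-/\rho_+)^T
$$
*satisfies $\operatorname{Lip}\Phi\le1/2$.*

*(b) Let A1 hold. Suppose that $\rho_-<\rho_+$, that $B$ has full column rank, and that $\operatorname{rank}[A,B]\ge2$. There are constants $L,\Gamma$, a segment $\mathbb M$, and quadratic costs satisfying A4 with the following property. For all large $T$, some anchored response satisfying A2–A3 with*
$$
\max_t\varepsilon_t\le T^{\Gamma}(\rho_-/\rho_+)^T
$$
*has two distinct PSC solutions. Another such response has a retraining cycle of length two.*

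Thus, under the rank conditions and in the worst case over costs, policy sets and responses, exponentially small sensitivities are needed exactly when $\rho_-<\rho_+$. In that case a control input excites only slow modes, and the response can leak it into a fast mode.

**Convergence of the Learning Scheme.**

**Theorem 4.** *Let A1–A4 hold, let $B$ have full column rank, and let the dynamics be exciting and mean-square unstable. Suppose $\operatorname{Lip}\Phi\le1/2$. For a suitable constant $\mu_0$ and every $N\ge T$, Algorithm 1 satisfies*
$$
\mathbb E\|M_n-M^{PS}\|^2\lesssim4^{-n}+T/N .
$$
*Each round uses a number of arithmetic operations, cost gradients and projections that is polynomial in $T$ and $N$.*

For comparison, the constants in the stochastic gradient bound of [1] grow exponentially with $T$ in the unstable case.

## 5 Examples

**Policy-dependent Volatility.** Let $B$ have full column rank and let $\Delta_t=\sigma_t(M)\Xi_t$. Here $\Xi_t$ is uniform on $\{1\le\|\Xi\|\le4\}$, and $\sigma_t$ takes values in $[R,2R]$. For large $R$, the laws have densities bounded below on a common shell, and $\mathbb E[F_t^\top F_t]\succeq(R^2/d)I$. So the system is diffuse and mean-square unstable. It is also almost surely unstable in the sense of [1], whose condition requires $\operatorname{Lip}\sigma_0\le e^{-\Omega(T)}$. Theorem 1 allows every $\sigma_t$ to have a small Lipschitz constant independent of $T$.

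**An Unreachable Fast Mode.** Let $\widetilde A=\frac12I_2$, $B=(1,0)^\top$, and nominally $\Delta_t=\operatorname{diag}(0,\pm2)$ with a fair sign. Then $\rho_-=1$ and $\rho_+=17/4$, so the worst-case threshold is $(4/17)^T$ up to polynomial factors. Now add to the nominal $\Delta_t$ an independent matrix uniform on a small centered ball. This increases the second moments, but it also makes nearby responses exciting. By Theorem 1(b), the threshold for quadratic costs becomes a constant.

## Conclusion

For unstable systems, tolerance to performativity is governed by how the noise mixes directions and scales. With both kinds of mixing, a constant sensitivity is allowed at every step. Without mixing of scales the threshold can fall to $1/T$, and without mixing of directions it can be exponentially small, at the rate given by Theorem 3.

We have not optimized the constants in the dimension or in the parameters of Definition 1. Our results concern disturbance-action policies and performative stability. General feedback policies and performative optimality remain open.

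## References

[1] S. Cai, F. Han, X. Cao. Performative control for linear dynamical systems. NeurIPS, 2024. arXiv:2410.23251.

[2] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[3] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.

[4] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207.

[5] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

[6] D. Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467.

[7] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[8] H. Zhang, L. J. Ratliff, R. Dong. Distribution-free guarantees for systems with decision-dependent noise. arXiv:2403.01072.

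[9] M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle. IEEE Trans. Automatic Control, 1977.

[10] H. Jia, Y.-H. Ni, G. Wang. Stabilizing rate of stochastic linear systems with multiplicative noise. arXiv:2512.06349.

[11] G. Birkhoff. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc., 1957.

[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math., 1973.

[13] D. Buraczewski, S. Mentemeier. Precise large deviation results for products of random matrices. arXiv:1405.6505.

[14] E. Nummelin. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete, 1978.

[15] J. Kuntz, F. R. Crucinio, A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. arXiv:2102.11575.

[16] J. Vanneste. Estimating generalised Lyapunov exponents for products of random matrices. arXiv:0911.2161.

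[17] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[18] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

## A Auxiliary Lemmas and Proof of Proposition 1

Fix $M\in\mathbb M$ and a policy direction $V$ with $\|V\|=1$. Put $e_0=x_0$, and for $r\ge1$ put $e_r=w_{r-1}+BMW_{r-1}$ and $\dot e_r=BVW_{r-1}$. Then
$$
x_s=\sum_{r=0}^s\Pi_{r,s}e_r,\qquad y_s:=\partial_Vx_s=\sum_{r=1}^s\Pi_{r,s}\dot e_r=\sum_{j=0}^{s-1}Y_{j,s}w_j,
$$
where $Y_{j,s}=\sum_{i=1}^{\min(H,s-j-1)}\Pi_{j+i+1,s}BV^{(i)}$. Write $z_s=(x_s,u_s)$ and $\dot z_s=(y_s,-Ky_s+VW_s)$. We use
$$
\partial_VC_T(M;\nu)=\sum_s\mathbb E[\nabla c_s(z_s)^\top\dot z_s],\qquad \mathcal Q(V;\nu):=\sum_s\mathbb E|\dot z_s|^2 .
$$
Since $z_s$ is affine in $M$, the cost is strongly convex with modulus $\mu(\nu):=\mu\min_{\|V\|=1}\mathcal Q(V;\nu)$. We always have $\mathcal Q\gtrsim1$, because $VW_T$ is a fixed linear function of $\dot z_T$.

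Finally, let $\mathcal K_{r,s}f(x)=\mathbb Ef(\Pi_{r,s}x)$ and $\mathcal K_r=\mathcal K_{r,r+1}$.

**Lemma 1.** *Let $M=\Psi(\nu)$ and $M'=\Psi(\nu')$. For every $\lambda\ge0$,*
$$
\mu(\nu')\|M-M'\|\le\|\nabla C_T(M;\nu')-\lambda\nabla C_T(M;\nu)\| .
$$

*Proof.* Strong convexity and optimality of $M'$ give $\mu(\nu')\|M-M'\|^2\le\nabla C_T(M;\nu')\cdot(M-M')$. Optimality of $M$ gives $0\le-\lambda\nabla C_T(M;\nu)\cdot(M-M')$. Add the two inequalities and apply Cauchy–Schwarz. ∎

**Lemma 2.** *Put $Z=\sum_{0\le r\le s\le T}p_{r,s}$ and $Z_t=Z+\sum_{r\le t<s}p_{r,t}p_{t+1,s}$. If admissible sequences $\nu,\nu'$ differ only at time $t$, then*
$$
|\partial_VC_T(M;\nu')-\partial_VC_T(M;\nu)|+|\mathcal Q(V;\nu')-\mathcal Q(V;\nu)|\lesssim Z_t\,\mathcal W^1(\nu_t,\nu_t').
$$

*Proof.* The vectors $e_r$, $r\ge1$, are bounded, centered, and independent when their indices differ by more than $H$. Hence $\mathbb E|\sum_rG_re_r|^2\lesssim\sum_r\|G_r\|^2$ for deterministic matrices $G_r$. The same holds for $\dot e_r$.

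Freeze $F_t=F$ with $\|F\|\le L$. For $s>t$, regard $z_s$, $\dot z_s$ and $\nabla c_s(z_s)$ as functions of $F$ with values in $L^2$. Their norms and Lipschitz constants are
$$
\lesssim\Big(\sum_{r\le t}p_{r,t}p_{t+1,s}+\sum_{t<r\le s}p_{r,s}\Big)^{1/2}.
$$
Terms with $s\le t$ do not depend on $F$. So both quantities in the lemma are integrals over $F_t$ of $O(Z_t)$-Lipschitz functions. ∎

*Proof of Proposition 1.* Replace the laws one at a time, and apply Lemmas 1 and 2 with $\lambda=1$. This shows that $\Phi$ is continuous. Brouwer's theorem gives a fixed point. ∎

**Lemma 3.** *Suppose the dynamics are exciting.*

1. *We have $\mathbb E|\Pi_{r,s}x|^2\asymp p_{r,s}|x|^2$, and $p_{r,s}\asymp p_{r,t}p_{t,s}$ for $r\le t\le s$. Also $p_{r,s}\asymp1$ when $s-r\lesssim1$. Consequently $Z_t\asymp Z$, and changing one law changes each $p_{r,s}$ by at most a constant factor.*
2. *If $B$ has full column rank, then $\mathcal Q(V;\nu)\gtrsim Z$.*
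3. *There is a constant $\theta<1$ with the following property. Let $k\le T$, let $q$ be a positive definite quadratic form, and let $\tilde q$ be a quadratic form with $|\tilde q|\le\delta q$. Then some $a\in[-\delta,\delta]$ satisfies*
$$
|\mathcal K_{b,k}(\tilde q-aq)|\lesssim\delta\theta^{k-b}\,\mathcal K_{b,k}q\qquad\text{for all }b\le k .
$$

*Proof.* Diagonalizing a positive semidefinite form $f$ and using excitation gives
$$
\alpha\operatorname{Tr}(f)|x|^2\le\mathcal K_{r,r+\ell}f(x)\le L^{2\ell}\operatorname{Tr}(f)|x|^2. \tag{1}
$$

(1) Products of bounded length are handled by $\mathbb E[F_t^\top F_t]\succeq\alpha I$ and A2. If $s-r\ge\ell$, inequality (1) gives
$$
\mathbb E|\Pi_{r,s}x|^2\ge\alpha p_{r+\ell,s}|x|^2\ge\alpha L^{-2\ell}p_{r,s}|x|^2 .
$$
The upper bound is immediate. Applying these bounds for $\Pi_{t,s}$ to the columns of $\Pi_{r,t}$ gives $p_{r,s}\asymp p_{r,t}p_{t,s}$.

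(2) For $1\le i\le H$, independence and $\mathbb E\Delta_{j+i}=0$ give
$$
\mathbb E\|Y_{j,j+i+1}\|^2\ge\mathbb E\|\widetilde AY_{j,j+i}+BV^{(i)}\|^2+\alpha\mathbb E\|Y_{j,j+i}\|^2\gtrsim\mathbb E\|Y_{j,j+i}\|^2+\|V^{(i)}\|^2 .
$$
Thus $\mathbb E\|Y_{j,j+H+1}\|^2\gtrsim1$. By part 1 and the orthogonality of the $w_j$,
$$
\mathcal Q\ge\sum_s\mathbb E|y_s|^2\gtrsim\sum_{H+1\le r\le s\le T}p_{r,s}\gtrsim Z .
$$

(3) This is Birkhoff's argument. Suppose $a_-q\le\tilde q\le a_+q$, and put $f_-=\tilde q-a_-q$ and $f_+=a_+q-\tilde q$. For a block $\mathcal K$ of $\ell$ steps, inequality (1) gives
$$
\mathcal Kf_\pm\ge\alpha L^{-2\ell}\,\frac{\operatorname{Tr}f_\pm}{\operatorname{Tr}q}\,\mathcal Kq .
$$
Since $\operatorname{Tr}f_-+\operatorname{Tr}f_+=(a_+-a_-)\operatorname{Tr}q$, the ratio $\mathcal K\tilde q/\mathcal Kq$ lies in a subinterval of $[a_-,a_+]$ of relative length $1-\alpha L^{-2\ell}$. Iterate backward from time $k$, and take $a$ in the last of these nested intervals. Individual steps preserve the inequalities, which covers intermediate times. ∎

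## B Averaging of the Cost-to-Go

In this appendix the dynamics are exciting and mean-square unstable. Put
$$
g_r=p_{r,T},\qquad q_r(x)=\mathbb E|\Pi_{r,T}x|^2,\qquad \langle x\rangle=1+|x| .
$$
For $r\le s$, Lemma 3 and instability give
$$
q_r=\mathcal K_{r,s}q_s\asymp g_r|x|^2,\qquad \frac{g_r}{g_s}\asymp p_{r,s}\gtrsim\rho^{s-r},\qquad \sum_{s\ge r}p_{r,s}\asymp g_r,\qquad Z\asymp g_0. \tag{2}
$$

Let $(e_b)$ be any deterministic sequence with $|e_b|\lesssim1$. Start the chain $X_{b+1}=F_bX_b+e_{b+1}$ at $X_r=x$, and write $\mathcal A_{r,s}f(x)=\mathbb Ef(X_s)$. By (2),
$$
\|X_s-\Pi_{r,s}x\|_{L^2}\lesssim\sum_{r<b\le s}\sqrt{p_{b,s}}\lesssim\sqrt{p_{r,s}},\qquad \mathbb E\langle X_s\rangle^2\lesssim p_{r,s}\langle x\rangle^2. \tag{3}
$$
Below, $\eta\in(0,1)$ denotes a sufficiently small constant.

**Lemma 4.** *Suppose the dynamics are diffuse. Let $f$ be continuous with $|f|\le q_k$, and put $\phi_r=\mathcal K_{r,k}f/q_r$. For $r\le b\le k$ and nonzero $x,x'$,*
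$$
|\phi_r(x)-\phi_b(x')|\lesssim\frac{1+b-r+\big|\log(|x|/|x'|)\big|}{\sqrt{k-b+1}} .
$$

*Proof.* Clearly $|\phi_r|\le1$. Tilt the law of $F_r,\dots,F_{k-1}$ by the density $q_k(\Pi_{r,k}x)/q_r(x)$, and write $\widetilde{\mathbb E}_x$ for the tilted expectation. The first $j$ matrices then have density $q_{r+j}(\Pi_{r,r+j}x)/q_r(x)$. Hence
$$
\phi_r(x)=\widetilde{\mathbb E}_x\phi_b(\Pi_{r,b}x),\qquad \widetilde{\mathbb E}_x\Big|\log\frac{|\Pi_{r,r+j}x|}{|x|}\Big|\lesssim1\quad(j\le\ell). \tag{4}
$$
The second bound holds because $u^2|\log u|$ is bounded on $(0,L^\ell]$.

*Step 1: change of scale.* Let $G$ be uniform on the concentric ball of half the radius of the matrix ball in Definition 1. Let $\xi$ be independent and uniform on $[0,\xi_0]$. For a small constant $\xi_0$, the matrix $e^\xi G$ has a bounded density supported in the full ball. Its law is therefore a component of $\nu_b$ of constant weight.

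So we may write $F_b=e^{I_b\xi_b}\bar F_b$, where $\xi_b$ is uniform on $[0,\xi_0]$ and independent of $(I_b,\bar F_b)$. The indicator $I_b$ equals one with constant probability, and in that case $\bar F_b$ has the law of $G$.

Under the tilt, given the past and the current state $y$, the probability of $I_b=1$ is $\mathbb E[I_bq_{b+1}(F_by)]/q_b(y)\ge\eta$. Thus $n=\sum_bI_b$ stochastically dominates a binomial variable with parameters $k-r$ and $\eta$. In particular,
$$
\widetilde{\mathbb E}_x(n+1)^{-1}\le\frac1{\eta(k-r+1)} .
$$

The tilting density depends on the $\xi_b$ only through the factor $\prod_be^{2I_b\xi_b}$. Conditionally on all $(I_b,\bar F_b)$, the sum $S=\sum_bI_b\xi_b$ therefore consists of $n$ independent variables with density proportional to $e^{2\xi}$ on $[0,\xi_0]$. For $n\ge1$, its density is log-concave, with variance of order $n$.

A log-concave density on the line is unimodal and bounded by the reciprocal of its standard deviation [17]. So the laws of $S$ and $S+a$ have total variation distance $O(|a|/\sqrt n)$. The tilt is the same for $x$ and $e^ax$, and
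$$
\phi_r(e^ax)=\widetilde{\mathbb E}_x\phi_k\big(e^{a+S}\bar F_{k-1}\cdots\bar F_rx\big).
$$
It follows that
$$
|\phi_r(e^ax)-\phi_r(x)|\lesssim(1+|a|)\,\widetilde{\mathbb E}_x(n+1)^{-1/2}\lesssim\frac{1+|a|}{\sqrt{k-r+1}} . \tag{5}
$$

*Step 2: change of direction.* Let $o_r=\sup_{|x|=|x'|}|\phi_r(x)-\phi_r(x')|\le2$. Suppose $r+\ell\le k$ and $|x|=|x'|$. By the second diffuseness condition and (2), the tilted laws of $\Pi_{r,r+\ell}x$ and $\Pi_{r,r+\ell}x'$ have a common component of mass $\eta$. By (4) and (5), rescaling these endpoints to length $|x|$ changes the expectations of $\phi_{r+\ell}$ by $O((k-r+1)^{-1/2})$. Therefore
$$
o_r\le(1-\eta)o_{r+\ell}+O\big((k-r+1)^{-1/2}\big).
$$
Iterating gives $o_r\lesssim(k-r+1)^{-1/2}$. Together with (5), this proves the lemma for $b=r$.

*Step 3: change of time.* The case just proved and (4) give $|\phi_j(x)-\phi_{j+1}(x)|\lesssim(k-j)^{-1/2}$. Sum over $r\le j<b$, and then compare $\phi_b(x)$ with $\phi_b(x')$. ∎

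Wasserstein sensitivity requires a bound on gradients. The next lemma provides one, and also allows the additive inputs.

**Lemma 5.** *Suppose the dynamics are diffuse. Let $r_0\le k\le T$ and $0\le\delta_0\le\delta_1$. Let $f^0$ be continuous and $f$ continuously differentiable, with*
$$
|f^0|\le\delta_0q_k,\qquad |\nabla f(x)|+|f(x)-f^0(x)|\le\delta_1g_k\langle x\rangle .
$$
*Fix a unit vector $x_*$, and put $\kappa=\mathcal K_{r_0,k}f^0(x_*)/q_{r_0}(x_*)$, so that $|\kappa|\le\delta_0$. For a constant $\theta<1$ and all $r_0\le r\le k$,*
$$
|\nabla\mathcal A_{r,k}(f-\kappa q_k)(x)|\lesssim g_r\langle x\rangle\Lambda_r(x),\qquad \Lambda_r(x):=\delta_0\frac{1+r-r_0+\log\langle x\rangle}{\sqrt{k-r+1}}+\delta_1\theta^{k-r}.
$$

*Proof.* Fix constants with $\max\{\sqrt{1-\eta},\rho^{-1/2}\}<\theta_0<\theta<1$, and put $\psi_b=\mathcal A_{b,k}(f-\kappa q_k)$. Along the chain started at $X_r=x$, we have $\log\langle X_b\rangle\le\log\langle x\rangle+O(b-r)$. Also $k-r+1\le(k-b+1)(b-r+1)$. So, for every $x'$ within $O(1)$ of $X_b$,
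$$
\Lambda_b(x')\lesssim(1+b-r)^2\theta^{-(b-r)}\Lambda_r(x). \tag{6}
$$

*Step 1: from values to gradients.* We show that the conclusion follows from
$$
|\psi_b(x)|\lesssim g_b\langle x\rangle^2\Lambda_b(x)\qquad(r_0\le b\le k). \tag{7}
$$
Split off from $\nu_b$ a component of constant weight whose density is a translate of a fixed smooth bump supported in the matrix ball. Let $I_b$ indicate that $F_b$ is drawn from this component.

Let $|x|\ge1$ and $|y|=1$. The quantity $(Fy)^\top\nabla\psi_{b+1}(Fx+e_{b+1})$ is the derivative of $F\mapsto\psi_{b+1}(Fx+e_{b+1})$ along the vector field $F\mapsto Fyx^\top/|x|^2$. This field and its divergence are $O(1/|x|)$. Integration by parts against the bump, with (7), gives
$$
\big|\mathbb E[I_bF_b^\top\nabla\psi_{b+1}(F_bx+e_{b+1})]\big|\lesssim g_b\langle x\rangle\Lambda_b(x)\qquad(|x|\ge1). \tag{8}
$$

Let $\chi_b$ indicate that no $j\in[r,b)$ has both $I_j=1$ and $|X_j|\ge1$. Iterate the identity $\nabla\psi_b(x)=\mathbb E[F_b^\top\nabla\psi_{b+1}(F_bx+e_{b+1})]$ until the first such $j$, and apply (8) there. If there is none, use $|\nabla\psi_k|\lesssim\delta_1g_k\langle x\rangle$. This gives
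$$
|\nabla\psi_r(x)|\lesssim\sum_{b=r}^kg_b\,\mathbb E\big[\chi_b\|\Pi_{r,b}\|\langle X_b\rangle\Lambda_b(X_b)\big]. \tag{9}
$$

Put $m_b^2=\mathbb E[\chi_bq_b(X_b)]$. We have $\mathbb E[I_bq_{b+1}(F_by)]\ge\eta q_b(y)$ for all $y$, and $q_b(y)\le g_b$ for $|y|<1$. Hence
$$
\mathbb E[\chi_{b+1}q_{b+1}(F_bX_b)]\le(1-\eta)m_b^2+g_b .
$$
Since $\sqrt{q_{b+1}}$ is a norm, $m_{b+1}\le\sqrt{1-\eta}\,m_b+O(\sqrt{g_b})$. By (2),
$$
m_b+\sqrt{g_b}\lesssim\theta_0^{b-r}\sqrt{g_r}\,\langle x\rangle .
$$
Cauchy–Schwarz now yields
$$
g_b\,\mathbb E[\chi_b\|\Pi_{r,b}\|\langle X_b\rangle]\lesssim\sqrt{g_bp_{r,b}}\,(m_b+\sqrt{g_b})\lesssim\theta_0^{b-r}g_r\langle x\rangle .
$$
Insert this and (6) into (9). The series converges because $\theta_0<\theta$, and the conclusion follows.

*Step 2: zero inputs.* Let $\psi_b^0=\mathcal K_{b,k}(f-\kappa q_k)$. Lemma 4 gives
$$
|\mathcal K_{b,k}f^0(x)-\kappa q_b(x)|\lesssim\delta_0g_b|x|^2\,\frac{1+b-r_0+|\log|x||}{\sqrt{k-b+1}} .
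$$
Moreover,
$$
|\mathcal K_{b,k}(f-f^0)(x)|\lesssim\delta_1g_k\sqrt{p_{b,k}}\,\langle x\rangle\lesssim\delta_1g_b\rho^{-(k-b)/2}\langle x\rangle .
$$
So (7) holds for $\psi_b^0$. Step 1 with all $e_b=0$ gives $|\nabla\psi_b^0(x)|\lesssim g_b\langle x\rangle\Lambda_b(x)$.

*Step 3: general inputs.* Telescoping gives
$$
\psi_r(x)-\psi_r^0(x)=\sum_{b=r+1}^k\mathbb E\big[\psi_b^0(X_b)-\psi_b^0(X_b-e_b)\big].
$$
By (2) and (3), $g_b\mathbb E\langle X_b\rangle\lesssim g_r\rho^{-(b-r)/2}\langle x\rangle$. Step 2 and (6) therefore bound the sum by $O(g_r\langle x\rangle\Lambda_r(x))$. Thus (7) holds for $\psi_b$, and Step 1 completes the proof. ∎

## C Proofs of Theorem 1 and Proposition 2

Here $\theta<1$ may increase from line to line. Let $\omega_t$ be the weight of $\varepsilon_t$ in the relevant part of Theorem 1. Take admissible sequences $\nu,\nu'$ that differ only at time $t$, and put $\epsilon=\mathcal W^1(\nu_t,\nu_t')$. We prove that, for each $M$, there is $a'=O(\epsilon)$ with
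$$
\|\nabla C_T(M;\nu')-(1+a')\nabla C_T(M;\nu)\|\lesssim\epsilon\,\omega_tg_0. \tag{10}
$$

This implies the theorem. When $\epsilon$ is below a constant, $1+a'>0$, so Lemmas 1 and 3 give $\|\Psi(\nu')-\Psi(\nu)\|\lesssim\epsilon\omega_t$. Replacing the laws one at a time gives the claimed Lipschitz bound for sufficiently close policies. Subdividing a segment in $\mathbb M$ gives it for all policies.

For $t<3$, (10) follows from Lemma 2. So let $t\ge3$, and set $h=\lfloor t/3\rfloor$ and $k=2h$. Each of $h$, $k-h$, $t-k$ and $T-k$ is at least $t/5$.

**Step 1: Reduction to the Cost-to-Go at Time $k$.** Condition on $x_0$ and all $w_j$, so that the inputs $e_r$ are deterministic. Define
$$
\hat c_s(x)=c_s(x,-Kx+MW_s)-c_s(0,0),\qquad \bar c_s(x)=c_s(x,-Kx)-c_s(0,0),
$$
$$
J_r=\sum_{s\ge r}\mathcal A_{r,s}\hat c_s,\qquad U_r=\sum_{s\ge r}\mathcal K_{r,s}\bar c_s .
$$
The function $U_r$ does not depend on the conditioning, on $M$, or on $V$. By A4, (2) and (3), the gradients of $J_r$ and $U_r$ are $O(g_r)$-Lipschitz, $\nabla U_r(0)=0$, and
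$$
U_r\asymp q_r,\qquad |\nabla J_r-\nabla U_r|\lesssim g_r,\qquad |J_r-U_r|\lesssim g_r\langle x\rangle. \tag{11}
$$

Let $J_r',U_r',q_r'$ denote the same functions under $\nu'$. The differences at time $t$ are
$$
D(x):=J_t'(x)-J_t(x)=\int J_{t+1}(Fx+e_{t+1})\,d(\nu_t'-\nu_t)(F),
$$
$$
D^0(x):=U_t'(x)-U_t(x)=\int U_{t+1}(Fx)\,d(\nu_t'-\nu_t)(F).
$$
The $x$-gradients of both integrands are $O(g_t\langle x\rangle)$-Lipschitz in $F$. By (11), so is the difference of the two integrands. The second integrand is itself $O(q_t(x))$-Lipschitz in $F$. Therefore
$$
|\nabla D|+|\nabla D^0|+|D-D^0|\lesssim\epsilon g_t\langle x\rangle,\qquad |D^0|\lesssim\epsilon q_t .
$$
We have $J_k'-J_k=\mathcal A_{k,t}D$ and $U_k'-U_k=\mathcal K_{k,t}D^0$. For a deterministic $a=O(\epsilon)$, to be chosen below, put
$$
f=J_k'-(1+a)J_k,\qquad f^0=U_k'-(1+a)U_k .
$$
The preceding bounds, with (2), (3) and (11), give
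$$
|f^0|\lesssim\epsilon q_k,\qquad |\nabla f|+|f-f^0|\lesssim\epsilon g_k\langle x\rangle. \tag{12}
$$

For a function $\varphi$, which may depend on $x_0$ and the $w_j$, define the unconditional expectation
$$
G(\varphi)=\mathbb E\big[\nabla\varphi(x_k)^\top\Pi_{h,k}y_h\big]=\sum_{r=1}^h\mathbb E\big[\dot e_r^\top\nabla\mathcal A_{r,k}\varphi(x_r)\big].
$$
This linear functional is the same under $\nu$ and $\nu'$. Write
$$
\partial_VC_T(M;\nu)=G(J_k)+\mathcal R(\nu).
$$
The remainder has two parts.

- The terms with $s<k$ have total size $O(p_{0,k})=O(\theta^tg_0)$, and they do not depend on $\nu_t$.
- The other terms are $\mathbb E[\nabla c_s(z_s)^\top\dot z_s^{\rm late}]$ for $s\ge k$, where $\dot z_s^{\rm late}$ is $\dot z_s$ with $y_s$ replaced by $\sum_{h<r\le s}\Pi_{r,s}\dot e_r$. Its $L^2$ norm, and its Lipschitz constant in a frozen $F_t$, are $O(\sqrt{p_{h,s}})=O(\theta^t\sqrt{p_{0,s}})$.

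The argument of Lemma 2 therefore gives
$$
|\mathcal R(\nu)|\lesssim\theta^tg_0,\qquad |\mathcal R(\nu')-\mathcal R(\nu)|\lesssim\epsilon\theta^tg_0. \tag{13}
$$
It remains to find $a'=O(\epsilon)$, independent of $V$, such that
$$
|G(J_k')-(1+a')G(J_k)|\lesssim\epsilon\,\omega_tg_0. \tag{14}
$$

**Step 2: Quadratic Costs.** Apply Lemma 3(3) to the forms $U_k$ and $U_k'-U_k$. It provides $a=O(\epsilon)$ with $|\mathcal K_{h,k}f^0|\lesssim\epsilon\theta^tq_h$.

The function $f-f^0$ is affine, so (12) gives $|\nabla f-\nabla f^0|\lesssim\epsilon g_k$. Also $\nabla f^0$ is $O(\epsilon g_k)$-Lipschitz. Replace $\nabla f(x_k)$ by $\nabla f^0(\Pi_{h,k}x_h)$ in $G(f)$ and use (3). This gives
$$
|G(f)|\lesssim\big|\mathbb E[\nabla\mathcal K_{h,k}f^0(x_h)^\top y_h]\big|+\epsilon g_k\sqrt{p_{h,k}\,p_{0,k}}\lesssim\epsilon\theta^tg_hp_{0,h}+\frac{\epsilon g_0}{\sqrt{p_{0,h}}}\lesssim\epsilon\theta^tg_0 .
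$$
Thus (14) holds with $a'=a$, which proves part (b).

**Step 3: Averaging After Time $t$.** Now suppose the dynamics are diffuse and the costs are general. Put $\gamma=(T-t)^{-1/2}$, and for $\tau>0$ let
$$
\kappa(\tau)=\frac{U_{t+1}(\tau x_*)}{q_{t+1}(\tau x_*)}\asymp1 .
$$
For each $s>t$, apply Lemma 5 on the interval $[t+1,s]$ with zero inputs. Take both functions equal to $\tau^{-2}\bar c_s(\tau\,\cdot)$, so that $\delta_0=\delta_1\asymp1/g_s$ uniformly in $\tau$. Apply Lemma 4 to $\bar c_s$ as well. Since
$$
\sum_{s>t}\frac1{g_s\sqrt{s-t}}\lesssim\sum_{s>t}\frac{\rho^{-(T-s)}}{\sqrt{s-t}}\lesssim\gamma,
$$
summing over $s$ gives
$$
|\nabla(U_{t+1}-\kappa(\tau)q_{t+1})(x)|\lesssim\gamma g_t\tau\qquad(|x|\le L\tau), \tag{15}
$$
$$
|\kappa(\tau)-\kappa(\tau')|\lesssim\gamma\big(1+|\log(\tau/\tau')|\big). \tag{16}
$$

Write $\bar\kappa(x)=\kappa(|x|)$, with $\bar\kappa(0)=1$. By (15), the function $F\mapsto(U_{t+1}-\bar\kappa(x)q_{t+1})(Fx)$ is $O(\gamma q_t(x))$-Lipschitz on $\|F\|\le L$. It vanishes at $F=0$. Therefore
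$$
D^0=\bar\kappa\,(q_t'-q_t)+O(\epsilon\gamma q_t),\qquad \mathcal K_tU_{t+1}=\bar\kappa\,q_t+O(\gamma q_t). \tag{17}
$$

Since $|q_t'-q_t|\lesssim\epsilon q_t$, Lemma 3(3) provides $a=O(\epsilon)$ such that
$$
\tilde q_b:=\mathcal K_{b,t}\big(q_t'-(1+a)q_t\big)\quad\text{satisfies}\quad|\tilde q_b|\lesssim\epsilon\theta^{t-b}q_b\qquad(b\le t).
$$
By (16) and the boundedness of $u^2|\log u|$ on $(0,L]$,
$$
|\mathcal K_b(\bar\kappa\tilde q_{b+1})-\bar\kappa\tilde q_b|\lesssim\epsilon\gamma\theta^{t-b}q_b .
$$
Apply $\mathcal K_{k,b}$ and sum over $k\le b<t$. The sum telescopes, giving
$$
|\mathcal K_{k,t}(\bar\kappa\tilde q_t)|\lesssim\epsilon(\gamma+\theta^t)q_k. \tag{18}
$$
Finally,
$$
f^0=\mathcal K_{k,t}\big(D^0-a\mathcal K_tU_{t+1}\big)-a\sum_{s=k}^t\mathcal K_{k,s}\bar c_s ,
$$
and the last sum is $O(q_k/g_t)=O(\gamma q_k)$. By (17) and (18), the first bound in (12) improves to
$$
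|f^0|\lesssim\epsilon(\gamma+\theta^t)q_k. \tag{19}
$$

**Step 4: Averaging Before Time $t$.** Let a pair $(\varphi,\varphi^0)$ satisfy the hypotheses of Lemma 5 with $r_0=0$, and let $\varphi^0$ be deterministic. The resulting number $\kappa$ is then deterministic. For $r\le h$ we have
$$
g_r\mathbb E\langle x_r\rangle\lesssim g_0\rho^{-r/2},\qquad \log\langle x_r\rangle\lesssim1+r,\qquad k-r\ge t/5 .
$$
Insert Lemma 5 into the second formula for $G$ and sum over $r$. We obtain
$$
|G(\varphi)-\kappa G(q_k)|\lesssim g_0\Big(\frac{\delta_0}{\sqrt{t+1}}+\delta_1\theta^t\Big). \tag{20}
$$

Apply (20) first to $(f,f^0)$, using (12) and (19), and then to $(J_k,U_k)$, using (11). This gives numbers $\kappa_1,\kappa_2$, independent of $V$, with
$$
G(f)=\kappa_1G(q_k)+O(\epsilon\omega_tg_0),\qquad |\kappa_1|\lesssim\epsilon(\gamma+\theta^t),
$$
$$
G(J_k)=\kappa_2G(q_k)+O\big(g_0/\sqrt{t+1}\big),\qquad \kappa_2\asymp1. \tag{21}
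$$
The lower bound on $\kappa_2$ follows from $U_k\asymp q_k$. Eliminating $G(q_k)$ gives
$$
\big|G(f)-(\kappa_1/\kappa_2)G(J_k)\big|\lesssim\epsilon\,\omega_tg_0 .
$$
This is (14) with $a'=a+\kappa_1/\kappa_2$, which proves part (a). ∎

*Proof of Proposition 2.* Bounded $T$ is trivial. Otherwise take $t=T-1$ in (13) and (21). Then
$$
\partial_VC_T(M;\nu)=\kappa_2G(q_k)+O(g_0/\sqrt T),
$$
and $G(q_k)$ does not depend on the costs. So the gradients for two cost sequences are positively proportional up to an error $O(g_0/\sqrt T)$. The proof of Lemma 1 applies to any two convex objectives. With Lemma 3(2), it gives the first claim. The second claim follows because $\operatorname{Lip}\Phi\le1/2$. ∎

## D Proof of Theorem 2

**(a)** If two admissible sequences differ only at time $t$, Lemmas 1–3 give $\|\Psi(\nu)-\Psi(\nu')\|\lesssim\mathcal W^1(\nu_t,\nu_t')$. Sum over $t$.

**(b)** Take $A=K=0$, $B=H=1$, $x_0=0$ and $\mathbb M=[-m_0,m_0]$ with $m_0\le1$. Let the $w_t$ be fair signs. Let $F_0$ and $F_1$ equal $4$ with probability $1/3$ and $-2$ with probability $2/3$. For $t\ge2$, let
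$$
F_t=\pm R\,\tau^{1/(T-2)}
$$
with a fair sign. Here $R\ge3$ is a constant, and $\tau\in[\pi/4,5\pi/4]$ is an affine function of the deployed policy. Then $|F_t|\ge2$, so the dynamics are exciting and mean-square unstable. Also $\varepsilon_t=O(1/T)$.

Put $b=R^{T-2}$. Use the costs $c_s=(x^2+u^2)/2$ for $s<T$, and
$$
c_T=\frac{x^2+u^2}2+\frac{b^2}2\Big(1-\cos\frac xb\Big).
$$
They satisfy A4 with $\mu=1/2$ and $\varsigma=3/2$.

Hold $\tau$ fixed and evaluate the policy $m$. In the remainder of this proof, $O(\cdot)$ hides absolute constants. With the same sign in both formulas,
$$
x_T/b=\pm\tau x_2+O(1/R),\qquad y_T/b=\pm\tau w_0+O(1/R).
$$
Moreover $x_2w_0=F_1+m+w_0w_1$. The earlier costs and the control costs contribute $O(b^2/R)$ to the derivative. Hence
$$
\begin{aligned}
b^{-2}\partial_mC_T&=\tau^2m+\frac\tau2\,\mathbb E\sin\big(\tau(F_1+m+w_0w_1)\big)+O(1/R)\\
&=-\frac43\,\tau\sin^3\tau\cos^2\tau+O(m_0+1/R).
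\end{aligned}
$$
Choose $m_0$ small and $R$ large. The derivative is then negative throughout $\mathbb M$ when $\tau=\pi/4$, and positive throughout $\mathbb M$ when $\tau=5\pi/4$.

If $\tau(m_0)=\pi/4$ and $\tau(-m_0)=5\pi/4$, both endpoints are PSC solutions. With the opposite assignment, retraining exchanges the endpoints. ∎

## E Proof of Theorem 3

Write $\mathrm{poly}$ for a factor $T^{O(1)}$. Define $\mathcal LX=\mathbb E_{\nu_\circ}[FXF^\top]$ on all $d\times d$ matrices. In operator norm,
$$
\|\mathcal L^n\|\le p_{0,n}\le d\|\mathcal L^n\|,
$$
so $\lim_n p_{0,n}^{1/n}$ is the spectral radius of $\mathcal L$. Put
$$
\zeta_v=\sum_{i=1}^H\Pi_{i+1,H+1}Bv_i,\qquad X_v=\mathbb E[\zeta_v\zeta_v^\top].
$$
Then $\rho(v)=\limsup_n\|\mathcal L^nX_v\|^{1/n}$. This is zero or the modulus of an eigenvalue of $\mathcal L$, so the minimum defining $\rho_-$ is attained.

### E.1 The Sufficient Condition

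We first show that the nominal curvature satisfies
$$
\mathcal Q(V;\nu_\circ)\ge\rho_-^T/\mathrm{poly}. \tag{22}
$$
If $\rho_-=1$, this follows from $\mathcal Q\gtrsim1$.

Otherwise, let $\mathcal P$ be the spectral projection of $\mathcal L$ for the eigenvalues of modulus at least $\rho_-$. Then $\mathcal PX_v\ne0$ for every $v\ne0$. By compactness, $\|\mathcal PX_v\|\gtrsim|v|^2$. Inverting $\mathcal L$ on the range of $\mathcal P$ gives
$$
\|\mathcal L^nX_v\|\ge\rho_-^n|v|^2/\mathrm{poly}\qquad(n\le T).
$$
Now $\mathcal Q\gtrsim\mathbb E\|Y_{0,T}\|^2=\sum_{j=1}^d\operatorname{Tr}\mathcal L^{T-H-1}X_{v^j}$, where $v^j$ consists of the $j$-th columns of $V^{(1)},\dots,V^{(H)}$. This proves (22).

Put $\varepsilon=\max_t\varepsilon_t$. By anchoring, every admissible law has a second-moment operator within $O(\varepsilon)$ of $\mathcal L$. Choose $P_0=\mathrm{poly}$ with $\|\mathcal L^n\|\le P_0\rho_+^n$ for $n\le T$. Expanding a product of perturbed operators gives
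$$
p_{r,s}\le dP_0\big(\rho_++O(\varepsilon P_0)\big)^{s-r}\le\mathrm{poly}\cdot\rho_+^{s-r},
$$
provided $\varepsilon P_0T\le1$. Thus $Z_t\le\mathrm{poly}\cdot\rho_+^T$ for every admissible sequence.

By Lemma 2, the curvature of any admissible sequence differs from the nominal curvature by at most $\varepsilon\,\mathrm{poly}\cdot\rho_+^T$. For large $\Gamma$, this is at most half the bound in (22). Lemmas 1 and 2 then give
$$
\operatorname{Lip}\Phi\le\varepsilon\,\mathrm{poly}\cdot(\rho_+/\rho_-)^T\le1/2 .\qquad∎
$$

### E.2 The Matching Counterexample

**Step 1: A Slow Policy Direction.** Let $S$ be the subspace of vectors $x$ with $\limsup_n(\mathbb E|\Pi_{0,n}x|^2)^{1/n}\le\rho_-$, and let $P_S$ be the orthogonal projection onto $S$.

Suppose a bounded random vector $\zeta$ satisfies $\limsup_n\|\mathcal L^n\mathbb E[\zeta\zeta^\top]\|^{1/n}\le\rho_-$. Then $\zeta\in S$ almost surely. Indeed, $\zeta$ lies in the range of $\mathbb E[\zeta\zeta^\top]$, and for each $x$ in that range, $xx^\top$ is dominated by a multiple of $\mathbb E[\zeta\zeta^\top]$. Applying this to $\zeta=Fx$, for $x$ in a basis of $S$, shows that $FS\subseteq S$ almost surely.

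Choose a unit $v$ with $\rho(v)\le\rho_-$. Removing leading zeros and appending zeros does not change $\rho(v)$, so we may assume $v_1\ne0$. Then $\zeta_v\in S$ almost surely, and $b:=Bv_1\ne0$.

Choose a unit vector $\xi$ and a policy $M_\circ$ such that
$$
a:=(\widetilde A+BM_\circ^{(1)})\Sigma\xi
$$
is not a multiple of $b$. This is possible because such vectors span the range of $[A,B]$. Set
$$
V^{(i)}=v_i\xi^\top,\qquad m_0=(\xi^\top\Sigma\xi)^{-1},\qquad \mathbb M=\{M_\circ+mV:|m|\le m_0\}.
$$

**Step 2: Costs with a Small Nominal Gradient.** The spaces
$$
\mathcal E=\{X:X=XP_S\},\qquad \mathcal E_0=\{X:X=P_SXP_S\}
$$
are invariant under $\mathcal L$. By Cauchy–Schwarz, the spectral radius on $\mathcal E_0$ is at most $\rho_-$. Let $\mathcal E_>$ be the spectral subspace of $\mathcal E$ for the eigenvalues of modulus greater than $\rho_-$. Then $\mathcal E_>\cap\mathcal E_0=\{0\}$.

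Under the nominal law, $\mathbb E|y_s|^2\le\mathrm{poly}\cdot\rho_-^T$. At $m=0$, the contribution of $w_j$ to $\mathbb E[x_sy_s^\top]$ is $\mathcal L^{s-j-H-1}X_*$ for $j\le s-H-1$. Here $X_*$ is a fixed matrix, and it lies in $\mathcal E$ because $\zeta_v\in S$. The remaining contributions total $O(1)$. Changing $m$ adds $m\,\mathbb E[y_sy_s^\top]$. Hence, throughout $\mathbb M$,
$$
\mathbb E[x_sy_s^\top]=N_s+O(\mathrm{poly}\cdot\rho_-^T),
$$
where $N_s\in\mathcal E_>$ does not depend on $m$ or $T$.

We construct matrices $Q_s\asymp I$ with $\operatorname{Tr}(Q_sN_s)=0$. If $N_s=0$, take $Q_s=I$. Otherwise put $X=N_s/\|N_s\|$ and $E=(I-P_S)X$. Since $\mathcal E_>\cap\mathcal E_0=\{0\}$, we have $\|E\|\gtrsim1$. Define
$$
Q_s=I+R_0(I-P_S)-\frac{\operatorname{Tr}X}{\|E\|^2}(E+E^\top).
$$
From $X=XP_S$ we get $\operatorname{Tr}((I-P_S)X)=\operatorname{Tr}(EX)=0$. Also $\operatorname{Tr}(E^\top X)=\|E\|^2$. Thus $\operatorname{Tr}(Q_sX)=0$. The last term of $Q_s$ is bounded and is off-diagonal with respect to $S\oplus S^\perp$. So $Q_s\succeq I/2$ for a large constant $R_0$.

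The costs $c_s(x,u)=x^\top Q_sx+|u+Kx|^2$ satisfy A4, and
$$
|\partial_mC_T(M_\circ+mV;\nu_\circ)|\le\mathrm{poly}\cdot\rho_-^T\qquad(|m|\le m_0). \tag{23}
$$

**Step 3: Leaking into the Fast Mode.** Let $P=\sum_{s=3}^T\mathbb E[\Pi_{3,s}^\top Q_s\Pi_{3,s}]$. Its largest eigenvalue satisfies $\lambda_P\gtrsim\rho_+^T$. Let $y_P$ be a corresponding unit eigenvector.

We change only the law of $\Delta_2$, keeping its mean zero. We have $\mathbb E[x_2y_2^\top]=a_mb^\top$ with $a_m=a+(m/m_0)b$. Terms linear in $\Delta_2$ have mean zero, so $\partial_mC_T$ depends on this law only through the additive term
$$
2\,\mathbb E[(\Delta_2a_m)^\top P\Delta_2b]. \tag{24}
$$
Under the nominal law, (24) is $O(\lambda_P)$.

Choose vectors $\varphi_\pm$ with $\varphi_\pm^\top b=1$ and $\varphi_\pm^\top a=\pm2$. Let $\nu^\pm$ be the law under which $\Delta_2$ is a fair sign times $Ry_P\varphi_\pm^\top$. Under $\nu^\pm$, expression (24) equals $2R^2\lambda_P(\pm2+m/m_0)$. For a large constant $R$, replacing $\nu_\circ$ by $\nu^+$ therefore raises the derivative by at least $\lambda_P$ throughout $\mathbb M$. Replacing it by $\nu^-$ lowers the derivative by at least $\lambda_P$.

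Keep $\mathcal D_t\equiv\nu_\circ$ for $t\ne2$, and define
$$
\mathcal D_2(M_\circ+mV)=\Big(1-\frac{\delta|m|}{m_0}\Big)\nu_\circ+\frac{\delta|m|}{m_0}\,\nu^{-\operatorname{sign}m}.
$$
This response is anchored and has sensitivity $O(\delta)$. Choose $\delta=\mathrm{poly}\cdot(\rho_-/\rho_+)^T$ so that $\delta\lambda_P$ exceeds the bound in (23). For large $T$ we have $\delta\le1$.

Deploying $m_0$ makes the derivative negative throughout $\mathbb M$, and deploying $-m_0$ makes it positive. So both endpoints are PSC solutions. Exchanging $\nu^+$ and $\nu^-$ gives a cycle of length two. ∎

## F Convergence Analysis of Algorithm 1

Condition on $M_n$. A hat denotes the uniform average over all $N^{T+1}$ splices.

**Statistical Error.** By Cauchy–Schwarz, $\sum_s(|z_s|^2+|\dot z_s|^2)\lesssim Y$ on every trajectory. By (2), $\mathbb EY\asymp g_0$.

A rollout consists of $T+1$ independent blocks: the block $(x_0,w_0,\dots,w_{T-1})$ and the $T$ matrices. Freeze a set $\mathcal S$ of blocks. Cutting each product at the frozen times and using Lemma 3(1) gives
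$$
\mathbb E[Y\mid\mathcal S]\lesssim\Gamma_1^{|\mathcal S|}g_0
$$
for a constant $\Gamma_1$.

Let $\varphi$ be a function of a rollout with $|\varphi|\lesssim Y$. Its spliced average $\hat\varphi$ is unbiased. Two independent uniform splices use the same rollout on exactly the blocks in $\mathcal S$ with probability at most $N^{-|\mathcal S|}$. In that case, the covariance of the two values of $\varphi$ is $\operatorname{Var}\mathbb E[\varphi\mid\mathcal S]$. Since $N\ge T$,
$$
\operatorname{Var}\hat\varphi\lesssim g_0^2\Big[\big(1+\Gamma_1^2/N\big)^{T+1}-1\Big]\lesssim g_0^2\,T/N. \tag{25}
$$

Apply (25) to $Y$ and to the coefficients of the quadratic form $\mathcal Q$. By Chebyshev's inequality and Lemma 3(2), outside an event of probability $O(T/N)$ we have
$$
\hat Y\asymp g_0,\qquad \min_{\|V\|=1}\hat{\mathcal Q}(V)\gtrsim g_0 .
$$
Call this the good event. On it, $\hat C_T/\hat Y$ is $\mu_0$-strongly convex for a constant $\mu_0$.

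Let $\hat M$ minimize $\hat C_T$ over $\mathbb M$. On the good event, the proof of Lemma 1 bounds $\|\hat M-\Phi(M_n)\|$ by $O(1/g_0)$ times the error of the spliced gradient at $\Phi(M_n)$. Apply (25) to that gradient, and use the diameter of $\mathbb M$ off the good event. This gives
$$
\mathbb E\|\hat M-\Phi(M_n)\|^2\lesssim T/N .
$$

**Optimization Error.** The stochastic gradient in Algorithm 1 is bounded by a constant, and its mean is $\nabla\hat C_T/\hat Y$. For a $\mu_0$-strongly convex objective with unbiased stochastic gradients bounded by $G_0$, projected descent with steps $1/(\mu_0j)$ has mean squared distance at most $4G_0^2/(\mu_0^2N)$ from the minimizer after $N$ steps [18, Lemma 1]. Consequently
$$
\mathbb E\|M_{n+1}-\Phi(M_n)\|^2\lesssim T/N .
$$
Since $\operatorname{Lip}\Phi\le1/2$, Minkowski's inequality gives
$$
\big(\mathbb E\|M_{n+1}-M^{PS}\|^2\big)^{1/2}\le\tfrac12\big(\mathbb E\|M_n-M^{PS}\|^2\big)^{1/2}+O\big(\sqrt{T/N}\big).
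$$
Iterating proves the error bound of Theorem 4.

**Running Time.** Let $F_b^1,\dots,F_b^N$ be the matrices recorded at time $b$. Compute
$$
\hat P_{s,s}=I,\qquad \hat P_{b,s}=\frac1N\sum_{i=1}^N(F_b^i)^\top\hat P_{b+1,s}F_b^i .
$$
To draw a splice, first draw $(r,s)$ with probability proportional to $(1+r)^2\operatorname{Tr}\hat P_{r,s}$. Then, for $b=r,\dots,s-1$, draw $F_b$ from the recorded values with probability proportional to $\operatorname{Tr}(\Pi_{r,b+1}^\top\hat P_{b+1,s}\Pi_{r,b+1})$. Draw all other blocks uniformly.

The conditional probabilities telescope. So the joint probability of $(r,s)$ and a splice is proportional to $(1+r)^2\|\Pi_{r,s}\|^2$, and the probability of the splice is proportional to $Y$. Preprocessing takes $O(T^2N)$ operations, and each draw takes $O(TN)$. This completes the proof of Theorem 4. ∎
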